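# A logarithmic cost for certifying warm Gaussian states through loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare attenuated and lossless light as resources for testing a known centered Gaussian source against an arbitrary family of centered Gaussian alternatives. The states have $d$ modes, and their occupation covariances lie between $aI$ and $bI$ for fixed $0<a<b$. If a collective measurement on $k$ lossless copies performs the test, then so do $O(\eta^{-2}(k+\log 2d))$ heterodyne outcomes at known transmissivity $\eta$. Up to constants and an additive $\log 2d$, three quantities agree for every family: the optimal lossless copy number, $\eta^2$ times the heterodyne copy number, and the detection threshold of a classical white-noise model. When $b\ge 2a+1$, the logarithm is necessary, and under any fixed nonzero loss it is necessary even for collective measurements. If the transmissivity is only known to lie in a fixed interior interval, order $k+\log 2d$ source copies and order $kd$ single-photon probes suffice. For $b\ge 2a+1$ and large $kd$, both orders are optimal in the worst case. Dropping the lower bound on the alternatives admits pure squeezed and entangled states, and $O(\eta^{-2}k\log^2(2kd))$ heterodyne outcomes then suffice at known transmissivity. The main tool is a two-way relative-entropy comparison between Gaussian covariance samples and white noise. The tests are not claimed to be computationally efficient.

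**Keywords.** Quantum hypothesis testing; Gaussian states; loss calibration; heterodyne detection; Stein kernels.
**MSC 2020.** 62H15, 62C20, 81P50, 94A17.

## 1 Introduction

Loss multiplies a homogeneous energy by a scalar. Schubr [18] uses this fact to find the source and calibration costs of estimating such an energy, uniformly in the number of modes. Most questions about a source have no such scaling rule. A measurement designed for the lossless state may be useless after attenuation, and with few copies of many modes the covariance cannot be learned and corrected.

We determine the cost of loss for certification. A known reference state must be distinguished from every member of a family of alternatives. All states are centered Gaussian, with occupation covariance between fixed bounds $aI$ and $bI$. The family is otherwise arbitrary. It may be defined by an energy, by a hidden pattern of correlations, or by the output of any quantum circuit acting on the lossless light.

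Let $k$ be the optimal number of lossless copies, with collective measurements allowed. Let $N_\eta$ be the optimal number of heterodyne outcomes at known transmissivity $\eta$. Let $s$ be the precision needed when the covariance matrix itself is observed in white noise. We prove that
$$k+\log 2d\;\asymp\;\eta^2N_\eta+\log 2d\;\asymp\;s+\log 2d$$
for every family, with constants depending only on $a,b$. So once $k$ exceeds $\log 2d$, collective measurements save only a constant factor, and the heterodyne cost of loss has the exact order $\eta^{-2}$. For $b\ge2a+1$ the logarithm cannot be removed. We also find the calibration budget, and we extend the upper bound, with a squared logarithmic factor, to nonclassical Gaussian alternatives.

The proof does not reconstruct the lossless data. It considers samples and white noise together, and weakens one while strengthening the other. Both the loss and the gain of relative entropy are governed by the posterior mean of the covariance. The decisive estimate uses the invariance of Gaussian samples under rotations of the sample index. This makes the logarithm additive rather than multiplicative.

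**Relation to previous work.** Chen, Mele, Mele and Preskill [10] prove that heterodyne detection has optimal order for full tomography of warm Gaussian states. They ask how this extends to structured families and to tasks short of tomography. Our main theorem answers the question for certification within fixed occupation bounds. Certification is also the form in which exponential advantages of collective measurements are often proved for general states [9]. Asymptotic discrimination of two fixed Gaussian states by Gaussian measurements is treated in [12]. For an unspecified family, the Frobenius test of Cai and Ma [7] gives order $kd$ copies at fixed transmissivity, where we obtain $k+\log 2d$.

Covariance samples and white noise have been compared for rank-one signals, both statistically [17] and through efficient reductions [4]. In dimension $p$, Wishart and Wigner noise become indistinguishable only beyond order $p^3$ samples [5]. Our comparison allows signals of any rank and structure, and it applies from order $\log p$ samples onward.

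Several tools are inherited. Control of entropy by a Stein kernel comes from Ledoux, Nourdin and Peccati [14], and Lemma 7.1 adapts their argument to bosonic states. We use the derivative formulas of [1, 13] and the idea of interpolating between observation channels [2]. Reverse hypercontractivity turns an entropy bound into a probability bound, in the spirit of [16]. The lower bound uses sparse variance mixtures as in [6], and the calibration experiment is that of [18]. The new steps are the rotation estimate and entropy exchange in Section 3, and the quantum exchange in Section 7.

## 2 Experiment and principal results

For a real symmetric $2d\times2d$ matrix $A$, let $\rho_A$ be the centered Gaussian state with quadrature covariance $A+\frac12I$, whenever this covariance is physical. A thermal mode of mean occupation $x$ has $A=xI_2$. If $A\succeq0$, then
$$\rho_A=\mathbb E\,|X\rangle\langle X|,\qquad X\sim\mathrm N(0,A),\tag{1}$$
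where $|X\rangle$ is the coherent state with quadrature mean $X$. This includes the gauge-invariant states of [18]. Pure loss sends $\rho_A$ to $\rho_{\eta A}$, and heterodyne detection then returns a sample of $\mathrm N(0,\eta A+I)$.

Fix $0<a<b$. A *problem* consists of a known reference $A_0$ and a nonempty set $\mathcal A$ of alternatives. It is *warm* if all these matrices lie between $aI$ and $bI$. An experiment *decides* the problem with error $\epsilon$ if some test rejects $A_0$ with probability at most $\epsilon$ and accepts each $A\in\mathcal A$ with probability at most $\epsilon$. The default error is $1/3$. We use three costs, any of which may be infinite:

- $k_*$ is the least number of lossless copies that decides the problem, with arbitrary collective measurements.
- $N_\eta$ is the least number of heterodyne outcomes that decides it at known transmissivity $\eta$.
- $s_*$ is the infimum of the precisions $s$ at which it is decided by the observation
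$$\sqrt s\,(A-A_0)+Z.\tag{2}$$

Here $Z$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Unless stated otherwise, constants depend only on $a,b$, and matrix norms are Frobenius norms.

**Theorem 2.1** (Cost of certification through loss)**.** *For every $d$, every warm problem and every $\eta\in(0,1]$,*
$$k_*+\log2d\;\asymp\;\eta^2N_\eta+\log2d\;\asymp\;s_*+\log2d.\tag{3}$$
*For $L\ge1$, error $e^{-L}$ is attained with $C\eta^{-2}(k_*L+\log2d)$ heterodyne outcomes.*

**Theorem 2.2** (Necessity of the logarithm)**.** *Let $b\ge2a+1$ and $0<h<1$. There is $c=c(a,b,h)>0$ such that, for all large $d$, some warm problem has $k_*=1$ and*
$$N_\eta\ge c\eta^{-2}\log d\qquad(0<\eta\le1).$$
*For $\eta\le h$, every collective measurement needs at least $c\eta^{-1}\log d$ attenuated copies to decide this problem.*

Next let $\eta\in[l,h]$ be unknown, where $0<l<h<1$. The data are $N$ attenuated copies and an independent $\mathrm{Bin}(M,\eta)$ count from $M$ single-photon probes. The error bounds must hold throughout $[l,h]$.

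**Theorem 2.3** (Source and calibration budgets)**.** *There are $c,C>0$, depending only on $a,b,l,h$, such that the following holds for all positive integers $k,d$. Every warm problem with $k_*\le k$ is decided by heterodyne detection when*
$$N\ge C(k+\log2d),\qquad M\ge Ckd.$$
*Conversely, suppose $b\ge2a+1$ and $kd\ge C$. If $(N,M)$ suffices for every such problem, with arbitrary source measurements, then $N\ge c(k+\log2d)$ and $M\ge ckd$.*

The last result allows alternatives that have no representation (1).

**Theorem 2.4** (Nonclassical alternatives)**.** *Let $aI\preceq A_0\preceq bI$, and let the alternatives be any centered Gaussian states with $A\preceq bI$. Then, for every $\eta\in(0,1]$,*
$$N_\eta\le C\eta^{-2}k_*\log^2(2k_*d).$$

## 3 Exchanging covariance samples for white noise

This section is classical, and its constants are absolute. Let $H$ be a random symmetric $p\times p$ matrix with finitely many values, satisfying
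$$-I\preceq H\preceq\kappa I,\qquad\kappa\ge2.$$
Given $H$, draw $n$ independent samples from $\mathrm N(0,I+tH)$, where $0\le t<1$. Let $D_n(t)$ be the relative entropy of their unconditional law with respect to the standard Gaussian. Let $K(s)$ be the corresponding relative entropy for $\sqrt sH+Z$.

**Theorem 3.1** (Entropy exchange)**.**

*(a) If $0<\delta\le1/2$ and $n\ge C\log(p\kappa/\delta)$, then*
$$D_n(1-\delta)\le2K\big(4n\log(2e/\delta)\big)+1.$$

*(b) If $0<\varepsilon\le1/\kappa$ and $N\ge28s/\varepsilon^2+\log p$, then*
$$K(s)\le D_N(\varepsilon)+1.$$

### 3.1 The joint experiment

Observe both the samples $X=(x_1,\dots,x_n)$ and $W=\sqrt sH+Z$, independently given $H$. Write $J=J_n(t,s)$ for the relative entropy of the pair with respect to the standard Gaussian. Thus $J_n(t,0)=D_n(t)$ and $J_n(0,s)=K(s)$.

Given $W$, the density $f$ of $X$ is a finite Gaussian mixture. Let $\ell$ be the logarithm of its ratio to the standard Gaussian density. Write $\ell_i$ for the gradient in $x_i$ and $\ell_{ij}$ for the $p\times p$ Hessian blocks. Put $T=\mathbb E(H\mid X,W)$ and
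$$F=\sum_i\mathbb E|\ell_i|^2,\qquad G=\sum_{i,j}\mathbb E\|\ell_{ij}\|^2,\qquad S=\mathbb E\|T\|^2.$$
For $t$ in a compact subset of $(0,1)$, the derivatives of $\ell$ have polynomial bounds that are uniform in the mixture weights. This justifies the differentiations and integrations by parts below.

Decreasing $t=e^{-2\tau}$ runs the Ornstein–Uhlenbeck flow on $X$ with time $\tau$. The de Bruijn and Bakry–Émery identities [1], applied given $W$, and the white-noise derivative formula [13], applied given $X$, yield
$$\partial_tJ=\frac F{2t},\qquad\partial_tF=\frac{F+G}t,\qquad\partial_sJ=\frac S2.\tag{4}$$

### 3.2 Rotation invariance controls the Hessian

**Lemma 3.2** (Rotation estimate)**.** *With $m=n/(1-t)$,*
$$F^2\le t^2S\,(G+mF).\tag{5}$$

*Proof.* Integration by parts against $f$ gives $\mathbb E|\ell_i|^2=\mathbb E[x_i\cdot\ell_i-\operatorname{tr}\ell_{ii}]$. Gaussian integration by parts given $(H,W)$ gives $\mathbb E[x_i\cdot\ell_i]=\mathbb E\langle I+tH,\ell_{ii}\rangle$. Hence
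$$F=t\,\mathbb E\Big\langle T,\sum_i\ell_{ii}\Big\rangle.$$
By Cauchy–Schwarz it suffices to prove
$$\mathbb E\Big\|\sum_i\ell_{ii}\Big\|^2\le G+mF.\tag{6}$$

Fix $W$ and indices $i\ne j$. The density $f$ is invariant under rotations of the pair $(x_i,x_j)$, so $x_i\cdot\ell_j=x_j\cdot\ell_i$. Let $V$ be the vector field whose $i$th block is $\ell_j$, whose $j$th block is $-\ell_i$, and whose other blocks vanish. Then
$$\frac{\operatorname{div}(fV)}f=\operatorname{tr}\ell_{ji}-\operatorname{tr}\ell_{ij}+(\ell_i-x_i)\cdot\ell_j-(\ell_j-x_j)\cdot\ell_i=0.$$
Differentiate the identity $\operatorname{div}V+V\cdot\nabla\log f=0$ along $V$ and integrate by parts against $f$. The result is
$$\mathbb E\operatorname{tr}\big[(\nabla V)^2\big]=\mathbb E\,V^{\mathsf T}(\nabla^2\log f)V.$$
The left side equals $2\mathbb E\operatorname{tr}(\ell_{ij}^2)-2\mathbb E\langle\ell_{ii},\ell_{jj}\rangle$.

Since $I+tH\succeq(1-t)I$, the function $f(X)e^{|X|^2/(2(1-t))}$ is a sum of log-convex functions. Therefore $\nabla^2\log f\succeq-(1-t)^{-1}I$, and
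$$\mathbb E\langle\ell_{ii},\ell_{jj}\rangle\le\mathbb E\|\ell_{ij}\|^2+\frac{\mathbb E|\ell_i|^2+\mathbb E|\ell_j|^2}{2(1-t)}.$$
Sum over $i\ne j$, add the diagonal terms, and average over $W$. This proves (6). □

A direct application of Cauchy–Schwarz would give $nG$ on the right of (6). Removing this factor of $n$ is what permits an additive logarithm.

### 3.3 From samples to white noise

*Proof of Theorem 3.1(a).* Define the corrected entropy
$$\Psi=J-\frac{1-t}{2n}F=J-\frac F{2m}.$$
By (4), $\partial_t\Psi\le(2F-G/m)/(2t)$. By (5) and the arithmetic–geometric mean inequality, $4F\le4mt^2S+G/m+F$. Thus
$$\partial_t\Psi\le2mtS-\frac F{2t}\le4m\,\partial_sJ-\frac F2.\tag{7}$$

The last term will pay for the dependence of $F$ on $s$. For any function $g(t,s)$ put
$$\bar g(t,u)=\frac14\int_0^\infty g(t,u+v)e^{-v/4}\,dv.$$
Then $\partial_u\bar F=(\bar F-F)/4\le\bar F/4$, so $\partial_u\bar\Psi\ge\partial_u\bar J-\bar F/(8m)$. Averaging (7) gives
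$$\partial_t\bar\Psi\le4m\,\partial_u\bar\Psi.$$
Fix $t_0\in[1-\delta,1-\delta/2]$. The curve $u(t)=4n\log\frac{1-t}{1-t_0}$ has $u'=-4m$, so $\bar\Psi(t,u(t))$ is nonincreasing on $(0,t_0]$. Letting $t\to0$ and using $\Psi\le J$, we obtain
$$\bar\Psi(t_0,0)\le\bar K\big(4n\log(2/\delta)\big)\le K\big(4n\log(2e/\delta)\big)+2p\kappa^2e^{-n}.\tag{8}$$
The second inequality cuts the exponential average at $v=4n$ and uses $0\le K'\le p\kappa^2/2$.

It remains to choose $t_0$. Write $\varphi(t)=\bar J(t,0)$. This function is nondecreasing and is at least $D_n(t)$. By (4),
$$\bar\Psi(t,0)=\varphi(t)-\frac{t(1-t)}n\varphi'(t).$$
If $(1-t_0)\varphi'(t_0)\le n\varphi(t_0)/2$ for some admissible $t_0$, then $\bar\Psi(t_0,0)\ge D_n(1-\delta)/2$, and (8) proves the claim.

Otherwise $\varphi'\ge n\varphi/(2(1-t))$ throughout $[1-\delta,1-\delta/2]$. Integration and convexity of relative entropy then give
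$$D_n(1-\delta)\le2^{-n/2}\varphi(1-\delta/2)\le2^{-n/2}\cdot\frac{4np\kappa^2}\delta\le1.\qquad\square$$

### 3.4 From white noise to samples

*Proof of Theorem 3.1(b).* Set $t=\varepsilon$. Given $(X,W)$, a further sample has mean zero and covariance $I+\varepsilon T$. The Gaussian maximizes entropy at a given covariance, and $x-\log(1+x)\ge x^2/4$ for $-1<x\le1$. The chain rule therefore gives
$$J_{n+1}-J_n\ge\tfrac12\mathbb E\operatorname{tr}\big[\varepsilon T-\log(I+\varepsilon T)\big]\ge\frac{\varepsilon^2S}8=\frac{\varepsilon^2}4\partial_sJ_n.$$
Let $\mathsf N_v$ be Poisson with mean $v$. The last inequality shows that $\mathbb EJ_{\mathsf N_v}(\varepsilon,s-\varepsilon^2v/4)$ is nondecreasing in $v$. At $v=4s/\varepsilon^2$ we get $K(s)\le\mathbb ED_{\mathsf N_v}(\varepsilon)$.

The sequence $D_n(\varepsilon)$ is nondecreasing, and convexity bounds it by $np/2$. Hence
$$\mathbb ED_{\mathsf N_v}(\varepsilon)\le D_N(\varepsilon)+\frac p2\,\mathbb Ee^{2\mathsf N_v-N}\le D_N(\varepsilon)+\frac p2e^{7v-N}\le D_N(\varepsilon)+1.\qquad\square$$

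## 4 Relative entropy gives an attaining test

### 4.1 A uniform test

A large relative entropy can be produced by a rare event, so it does not by itself give a test. Halving the signal strength before taking the entropy removes this difficulty.

**Lemma 4.1** (From entropy to error probabilities)**.** *Let $\{Q_\theta\}$ be nondegenerate Gaussian laws on a Euclidean space, with arbitrary means and with covariances at most $2I$. Let $\gamma$ be the standard Gaussian law. Let $Q'_\theta$ be the law of $Y'=(Y+Z)/\sqrt2$, where $Y\sim Q_\theta$ and $Z\sim\gamma$ are independent. Suppose $L\ge1$ and every finite mixture of the $Q'_\theta$ has relative entropy at least $41L$ with respect to $\gamma$. Then one test distinguishes $\gamma$ from all the $Q_\theta$ with both errors at most $e^{-L}$.*

*Proof.* We use Borell's reverse hypercontractivity [3] in the following form. If $(Y,Y')$ is jointly Gaussian with all canonical correlations at most $\varrho<1$, then for measurable sets $E,E'$,
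$$\Pr(Y\in E,\,Y'\in E')\ge\big[\Pr(Y\in E)\Pr(Y'\in E')\big]^{1/(1-\varrho)}.\tag{9}$$
Here the correlations are at most $\sqrt{2/3}<5/6$, so the exponent may be taken to be $6$.

Fix a finitely supported prior $\pi$, and let $r$ be the density of $\int Q'_\theta\,d\pi$ with respect to $\gamma$. Put $g_j(Y)=\Pr(r(Y')\ge e^j\mid Y)$, which does not depend on $\theta$. Reject when $g_j(Y)>e^{-j/2}$ for some integer $j\ge2L+2$. Under $\gamma$ we have $\mathbb Eg_j\le e^{-j}$, so the rejection probability is at most $\sum_{j\ge2L+2}e^{-j/2}\le e^{-L}$.

Let $\beta_\theta$ be the acceptance probability under $Q_\theta$. For these $j$, inequality (9) gives
$$\big[\beta_\theta\,Q'_\theta(r\ge e^j)\big]^6\le e^{-j/2}.$$
On $\mathcal B=\{\theta:\beta_\theta>e^{-L}/2\}$ it follows that $Q'_\theta(r\ge e^j)\le2e^{L-j/12}$. Summing this tail from $j=\lceil12L\rceil$ gives $\int\log r\,dQ'_\theta\le39L$.

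If $\pi(\mathcal B)>0$, the mixture conditioned on $\mathcal B$ has density at most $r/\pi(\mathcal B)$. Its relative entropy is therefore at most $39L+\log(1/\pi(\mathcal B))$. The hypothesis forces $\pi(\mathcal B)\le e^{-2L}$, and so $\int\beta_\theta\,d\pi\le e^{-L}$.

Finally, the randomized tests of level at most $e^{-L}$ form a convex, weak-star compact subset of $L^\infty$. Their acceptance probabilities are affine and continuous. The minimax theorem gives one such test with $\beta_\theta\le e^{-L}$ for every $\theta$. □

### 4.2 Comparison of the three costs

Define the *evidence* of an experiment as the infimum, over finite mixtures of alternatives, of the relative entropy with respect to the reference. Let $\mathcal K(s)$ be the evidence of (2). We need two elementary facts.

First, if an experiment decides a problem with error $2/5$, then $CL$ independent repetitions have evidence at least $L$, for any $L\ge1$. Indeed, majority voting has exponentially small errors, and data processing applies to its outcome. This holds for quantum experiments as well.

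Second, let $\mathcal T$ be a linear map on symmetric matrices with operator norm at most $\lambda$. White noise of precision $\lambda^2s$ for a matrix simulates precision $s$ for its image under $\mathcal T$. One applies $\mathcal T/\lambda$ and adds independent Gaussian noise.

**Proposition 4.2** (Transfer of evidence)**.** *Let $L\ge1$.*

*(i) If $k$ lossless copies decide a warm problem with error $2/5$, then $\mathcal K(C(kL+\log2d))\ge L$.*

*(ii) If $N$ heterodyne outcomes at transmissivity $\eta$ decide a warm problem, then $\mathcal K(C\eta^2(NL+\log2d))\ge L$.*

*(iii) Under the assumptions of Theorem 2.4, suppose $\mathcal K(s)\ge42L$. Then the problem is decided with error $e^{-L}$ by white noise of precision $2s$, and also by $C(\eta^{-2}s+\log2d)$ heterodyne outcomes.*

*Proof.* For (i), formula (1) turns the quantum test into a randomized test on $k$ samples of $\mathrm N(0,A)$. Put $p=2d$, $\delta=a/(2b)$, $\kappa=2b/a$ and
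$$H=\frac{A_0^{-1/2}(A-A_0)A_0^{-1/2}}{1-\delta}.$$
Then $-I\preceq H\preceq\kappa I$, and the whitened samples have covariance $I+(1-\delta)H$. With $n=\lceil C(kL+\log2d)\rceil$, every finite prior has $D_n(1-\delta)\ge2L+1$. Theorem 3.1(a) gives evidence at least $L$ for white noise of precision $O(n)$ in $H$. The map $A-A_0\mapsto H$ has norm at most $2/a$, which proves (i).

For (ii), repeat this argument with $\eta A+I$ and $B_0=\eta A_0+I$ in place of $A$ and $A_0$. The same $\delta,\kappa$ apply, and the map $A-A_0\mapsto H$ now has norm at most $2\eta$.

The first assertion of (iii) is Lemma 4.1. For the second, set
$$H=\eta B_0^{-1/2}(A-A_0)B_0^{-1/2},\qquad\kappa=b+2,\qquad\varepsilon=\frac1{2\kappa}.$$
Whitened heterodyne outcomes have covariance $I+H$, and $-I\preceq H\preceq\kappa I$. The map $H\mapsto A-A_0$ has norm at most $(1+b)/\eta$, so every finite prior has $K((1+b)^2\eta^{-2}s)\ge42L$. Theorem 3.1(b) gives $D_N(\varepsilon)\ge41L$ once $N\ge C(\eta^{-2}s+\log2d)$. Mixing the outcomes with independent standard noise produces samples of covariance $I+2\varepsilon H\preceq2I$. Lemma 4.1 applies to these samples. □

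*Proof of Theorem 2.1.* Parts (i) and (iii) give $s_*\le C(k_*+\log2d)$ and the assertion about error $e^{-L}$. Parts (ii) and (iii) give $s_*\le C\eta^2(N_\eta+\log2d)$. Repeating a white-noise test gives $\mathcal K(C(s_*+1))\ge42$, so (iii) yields $\eta^2N_\eta\le C(s_*+\log2d)$. Together with $k_*\le N_1$, these inequalities prove (3). □

## 5 Sparse hot modes give the matching lower bound

We prove Theorem 2.2. Put $\omega(x)=\log(1+1/x)$. A thermal mode of occupation $x$ contains at least $j$ photons with probability $e^{-j\omega(x)}$.

The function $(1+x)\omega(x)$ is strictly decreasing, and $d\log\omega/d\log x=-1/((1+x)\omega(x))$. It follows that $\omega(b)/\omega(a)<(1+a)/(1+b)$ and that $\omega(\eta b)/\omega(\eta a)$ is strictly decreasing in $\eta$. The condition $b\ge2a+1$ gives $\omega(b)/\omega(a)<1/2$. We can therefore choose $\alpha$ and $q\in(1,2)$ with
$$\frac{\omega(b)}{\omega(a)}<\alpha<1-\frac1q<\min\left\{\frac12,\ \frac{1+a}{1+b},\ \frac{\omega(hb)}{\omega(ha)}\right\}.\tag{10}$$
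Take $A_0=aI$. The alternatives are the product thermal states with at least $d^\alpha/2$ modes of occupation $b$ and all other modes of occupation $a$.

### 5.1 One lossless copy suffices

Choose $\zeta$ with $1/\omega(a)<\zeta<\alpha/\omega(b)$, and reject if some mode contains at least $\lceil\zeta\log d\rceil$ photons. Under the reference this has probability at most $d^{1-\zeta\omega(a)}\to0$. Under an alternative, the acceptance probability is at most $\exp(-cd^{\alpha-\zeta\omega(b)})\to0$. Hence $k_*=1$ for large $d$.

### 5.2 Attenuation hides the hot modes

Make each mode hot independently with probability $\pi_d=d^{\alpha-1}$. This prior lies in the alternative set with probability tending to one.

For one observation of one mode, let $m_q$ be the $q$th moment, under the reference, of the hot-to-reference likelihood ratio. For heterodyne detection,
$$m_q=\frac{\theta^q}{1-q(1-\theta)},\qquad\theta=\frac{1+\eta a}{1+\eta b}.$$
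By (10), the denominator stays away from zero for $\eta\le1$. Also $\log m_q$ vanishes to second order at $\theta=1$. Thus $\log m_q\le C\eta^2$.

For collective measurements, all states are diagonal in the number basis, so photon counting is sufficient. Summing a geometric series gives
$$m_q\le\frac1{1-z},\qquad z=e^{-q\omega(\eta b)+(q-1)\omega(\eta a)}.$$
By (10), $z<1$ on $(0,h]$, and $z=O(\eta)$ near zero. Thus $\log m_q\le C\eta$ for $\eta\le h$. In both cases the constant may depend on $h$.

With $N$ copies, the likelihood ratio of the mixture is $R=\prod_{i=1}^d(1+\pi_d(R_i-1))$. Under the reference, the $R_i$ are independent, with mean one and $q$th moment $m_q^N$. The inequality $|1+x|^q\le1+qx+2|x|^q$ yields
$$\log\mathbb E_0R^q\le4d^{\,1-q(1-\alpha)}m_q^N.$$
The exponent of $d$ is negative by (10). The right side therefore tends to zero if $N\log m_q\le c\log d$ with $c$ small. The relative entropy of the mixture is at most $(q-1)^{-1}\log\mathbb E_0R^q$, so Pinsker's inequality excludes a test with error $1/3$. The two bounds on $\log m_q$ prove Theorem 2.2. □

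## 6 Calibration and a worked resource comparison

We prove Theorem 2.3. By (1) and data processing, for $A\succ0$ and $|\tau|\le1$,
$$D\big(\rho_{e^\tau A}^{\otimes n}\,\big\|\,\rho_A^{\otimes n}\big)\le nd\,(e^\tau-1-\tau)\le nd\,\tau^2.\tag{11}$$

### 6.1 Sufficient budgets

Put $\tau=1/(15\sqrt{kd})$ and enlarge the alternatives to
$$\mathcal A'=\{uA:\ A\in\mathcal A,\ |\log u|\le\tau\}.$$
By (11) and Pinsker's inequality, $k$ lossless copies decide the enlarged problem with error $2/5$. This problem is warm with bounds $a/2$ and $2b$. For each $\eta'\in[l,h]$, Proposition 4.2 supplies a heterodyne test with error $e^{-L}$ that uses $N=\lceil C(kL+\log2d)\rceil$ outcomes. Choose $L=L_0+k^{-1}\log2d$, with $L_0$ a large constant. Then $N=O(k+\log2d)$, and $N/k\le C'L$ with $C'$ independent of $L_0$.

Let $\widehat\eta$ be the fraction of transmitted probes, projected onto $[l,h]$. If $M\ge10/(l\tau)^2$, Chebyshev's inequality shows that $\eta$ belongs to
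$$\mathcal I=\{\eta'\in[l,h]:|\log(\eta'/\widehat\eta)|\le\tau/2\}$$
with probability at least $9/10$. Cover $\mathcal I$ by a grid in $\mathcal I$ of logarithmic mesh $1/(15\sqrt{Nd})$, with at most $2+\sqrt{N/k}$ points. Run the test for each grid point on the same source data, and reject only if all of them reject.

Suppose $\eta\in\mathcal I$. Under the reference, (11) shows that the test at the nearest grid point rejects with probability at most $e^{-L}+1/15$. Under an alternative $A$, every grid point $\eta'$ has $(\eta/\eta')A\in\mathcal A'$. The acceptance probability is then at most $(2+\sqrt{C'L})e^{-L}$. For $L_0$ large, both total errors are at most $1/3$.

### 6.2 Necessary budgets

Take $A_0=aI$ and the single alternative $e^\tau aI$, where now $\tau=C_1/\sqrt{kd}$. For $C_1$ large, the total photon count of $k$ lossless copies decides this problem by Chebyshev's inequality. For $kd$ large we have $\tau\le1$ and $e^\tau\le\min(b/a,h/l)$.

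Even with $\eta$ known, (11) and Pinsker's inequality force $N\ge ck$. Theorem 2.2 forces $N\ge c\log d$ for large $d$. Together these give $N\ge c(k+\log2d)$.

For the probes, pair the reference with transmissivity $e^\tau l$ and the alternative with transmissivity $l$. The attenuated states coincide, and the two binomial laws have relative entropy $O(M\tau^2)$. Hence $M\ge ckd$, whatever the value of $N$. This proves Theorem 2.3. □

The $k$ lossless copies contain order $kd$ photons. In the worst case, calibration therefore uses as many photons, up to a constant, as the ideal experiment.

### 6.3 Many lossless experiments from one data set

Let $0\le E_1,\dots,E_m\le I$ be arbitrary effects on one lossless copy. For a warm reference $A_0$, take as alternatives all $A$ between $aI$ and $bI$ such that
$$\max_j\big|\operatorname{Tr}(\rho_A-\rho_{A_0})E_j\big|\ge\epsilon.$$
For each $j$, repeated measurement of $E_j$ decides the corresponding subproblem with $O(\epsilon^{-2})$ lossless copies. Apply Theorem 2.1 with $L=\log3m$, and reject if any of the $m$ tests rejects. At known transmissivity, one set of
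$$O\big(\eta^{-2}(\epsilon^{-2}\log3m+\log2d)\big)$$
heterodyne outcomes decides the whole problem. None of the measurements $E_j$ has to be implemented.

## 7 Alternatives without a positive coherent-state representation

We prove Theorem 2.4. The lossless copies can no longer be replaced by classical samples, so we exchange them for white noise directly.

By Williamson's theorem, a Gaussian unitary makes $A_0$ diagonal and thermal, with entries $a_\mu\in[a,b]$. The symplectic matrix and its inverse have operator norms bounded in terms of $a,b$. This change of coordinates therefore alters white-noise precisions only by a constant factor, and the operator norm of $H=A-A_0$ stays bounded.

Let $\pi$ be a finitely supported prior on $H$. For $n$ copies and $0\le t\le1$ put
$$\sigma_t=\mathbb E_\pi\,\rho_{A_0+tH}^{\otimes n},\qquad T_{\mu\nu}=\mathbb E_\pi\big[H_{\mu\nu}\,\rho_{A_0+H}^{\otimes n}\big].$$
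In particular $\sigma_0=\rho_{A_0}^{\otimes n}$.

We use the Bogoliubov–Kubo–Mori norm. Let $\sigma$ have eigenvalues $\lambda_i$, and let $\Lambda(x,y)=(x-y)/\log(x/y)$ be the logarithmic mean. In an eigenbasis of $\sigma$,
$$\|X\|_\sigma^2=\sum_{i,j}\frac{|X_{ij}|^2}{\Lambda(\lambda_i,\lambda_j)}=\int_0^1\sup_Y\Big\{2\operatorname{Re}\operatorname{Tr}Y^\dagger X-u\operatorname{Tr}\sigma YY^\dagger-(1-u)\operatorname{Tr}\sigma Y^\dagger Y\Big\}\,du,$$
where the supremum is over bounded operators. The second expression and the Schwarz inequality show that $\|X\|_\sigma^2$ is jointly convex and decreases under channels. It is also the second derivative of relative entropy in its first argument, along traceless directions with $-C\sigma\le X\le C\sigma$ [15, 11].

### 7.1 A quantum Stein estimate

**Lemma 7.1.** *With $S(\pi)=\sum_{\mu,\nu}\|T_{\mu\nu}\|^2_{\sigma_1}$,*
$$D(\sigma_1\|\sigma_0)\le1+Cn\log(2nd)\,S(\pi).$$

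*Proof.* Put $\psi(t)=D(\sigma_t\|\sigma_0)$. Let $\Phi_{t,\xi}$ be pure loss of transmissivity $t$, followed by the displacement $\sqrt{(1-t)A_0}\,\xi_r$ on each copy $r$. Averaging over a standard Gaussian $\xi$ gives a channel $\Phi_t$ with $\Phi_t(\sigma_u)=\sigma_{tu}$.

We first show that, for $0\le\delta\le1/2$,
$$0\le\psi(t)-\psi((1-\delta)t)\le Cnd\sqrt\delta.\tag{12}$$
The lower bound is data processing. For the upper bound, $\operatorname{Tr}\sigma_t\log\sigma_0$ is affine in $t$ with slope $O(nd)$. The channel $\Phi_{1-\delta}$ is a pure loss followed by a quantum-limited amplifier. Its environment consists of $2nd$ vacuum modes, each of which receives $O(\delta)$ photons on average. By the Araki–Lieb inequality, the entropy increases by at most the final entropy of this environment, which is $O(nd\sqrt\delta)$. This proves (12). So $\psi$ is continuous on $(0,1]$, and convexity gives $\psi(t)\to0$ as $t\to0$.

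Now fix $0<t<1$. Every Gaussian component of $\sigma_t$ is faithful. Operator monotonicity of the logarithm gives the form bound $0\le-\log\sigma_t\le C_{\pi,t}(1+\widehat N)$, where $\widehat N$ is the total photon number. For $t'<t$, positivity of $D(\sigma_{t'}\|\sigma_t)$ gives
$$\psi(t)-\psi(t')\le\operatorname{Tr}(\sigma_t-\sigma_{t'})(\log\sigma_t-\log\sigma_0).$$
Gaussian states depend smoothly on their covariance in every photon-number-weighted trace norm. We may therefore divide by $t-t'$ and let $t'\uparrow t$.

The semigroup $\Phi_{e^{-\tau}}$ has, on a mode with annihilator $\hat b$ and reference occupation $x$, the jump operators $\sqrt{x+1}\,\hat b$ and $\sqrt x\,\hat b^\dagger$. Expand in an eigenbasis of $\sigma_t$. The form bound and the finiteness of $\operatorname{Tr}\sigma_t\widehat N^2$ make all sums absolutely convergent. The upper left derivative $D^-\psi$ satisfies the entropy-production bound (compare [8])
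$$t\,D^-\psi(t)\le\sum_{\text{modes}}\sum_{i,j}|\hat b_{ij}|^2\big((x+1)\lambda_j-x\lambda_i\big)\log\frac{(x+1)\lambda_j}{x\lambda_i}\le\frac1a\sum_{\text{modes}}\big\|(x+1)\hat b\sigma_t-x\sigma_t\hat b\big\|^2_{\sigma_t}.\tag{13}$$
The last step uses $\Lambda((x+1)\lambda_j,x\lambda_i)\ge a\Lambda(\lambda_j,\lambda_i)$.

Let $R_{r\mu}$ be quadrature $\mu$ of copy $r$, and let $\partial_{r\mu}$ act on an operator by differentiating its Wigner function. Define
$$U_{r\mu}=\tfrac12(R_{r\mu}\sigma_t+\sigma_tR_{r\mu})+(a_\mu+\tfrac12)\,\partial_{r\mu}\sigma_t.$$
If $\mu,\mu'$ index the position and momentum of one mode, the corresponding operator in (13) is $(U_{r\mu}+iU_{r\mu'})/\sqrt2$.

A centered Gaussian density $w$ with covariance $V$ satisfies $yw(y)+V\nabla w(y)=0$. Apply this to the Wigner function of each component, with $V=A_0+\frac12I+tH$, and then integrate by parts in $\xi$. This gives
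$$U_{r\mu}=-t\sum_\nu\partial_{r\nu}\Phi_t(T_{\mu\nu})=\frac t{\sqrt{1-t}}\,\mathbb E_\xi\,\Phi_{t,\xi}\Big(\sum_\nu a_\nu^{-1/2}\xi_{r\nu}T_{\mu\nu}\Big).$$
Since $\sigma_t=\mathbb E_\xi\Phi_{t,\xi}(\sigma_1)$, joint convexity and monotonicity imply
$$\|U_{r\mu}\|^2_{\sigma_t}\le\frac{t^2}{a(1-t)}\sum_\nu\|T_{\mu\nu}\|^2_{\sigma_1}.$$
Substitution in (13) gives $D^-\psi(t)\le nS(\pi)/(a^2(1-t))$. Therefore $\psi(1-\delta)\le a^{-2}nS(\pi)\log(1/\delta)$. Take $\delta=c/(nd)^2$ with $c$ small, and apply (12) at $t=1$. □

### 7.2 Completion of the proof

Adjoin the observation $sH+B_s$, where $B_s$ is a standard Brownian motion in the symmetric matrices. This is white noise of precision $s$. Let $K(s)$ be its relative entropy and let $\pi_s$ be the posterior. Write $\mathcal D(\pi)=D(\sigma_1\|\sigma_0)$. The joint relative entropy of the copies and the white noise is
$$J(s)=K(s)+\mathbb E\,\mathcal D(\pi_s).$$

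With $\bar H$ the posterior mean and $\widetilde B$ the innovation process, $d\pi_s(H)=\pi_s(H)\langle H-\bar H,d\widetilde B_s\rangle$. Itô's formula and the second-derivative property of the norm give
$$J'(s)=\frac12\mathbb E\|\bar H\|^2+\frac12\mathbb E\sum_{\mu,\nu}\|T_{\mu\nu}-\bar H_{\mu\nu}\sigma_1\|^2_{\sigma_1}=\frac12\mathbb E\,S(\pi_s).$$
Here $T$ and $\sigma_1$ are formed from $\pi_s$. The last equality holds because the inner product of $X$ with $\sigma$ in $\|\cdot\|_\sigma$ is $\operatorname{Tr}X$.

By Lemma 7.1, $J'\ge(J-K-1)/\Gamma$ with $\Gamma=Cn\log(2nd)$. Since $K$ is nondecreasing, $y(u)=J(u)-K(s)-1$ satisfies $y'\ge y/\Gamma$ on $[0,s]$. On the other hand $y(s)\le Cnd$, because $\mathcal D\le-\operatorname{Tr}\sigma_1\log\sigma_0\le Cnd$ for every prior. Consequently
$$\mathcal D(\pi)=J(0)\le K(s)+1+Cnd\,e^{-s/\Gamma}.$$
For $s=Cn\log^2(2nd)$ with $C$ large, the last term is at most one.

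Take $n=Ck_*$ copies, so that $\mathcal D(\pi)\ge44$ for every finite prior on the alternatives. Returning to the original coordinates, we obtain $\mathcal K(Ck_*\log^2(2k_*d))\ge42$. Proposition 4.2(iii) proves Theorem 2.4. □

**Scope.** The reference is a single known state, and the proofs use its Gaussianity in an essential way. We have not proved a logarithmic comparison for testing two arbitrary families against each other, or for estimating an arbitrary observable. For collective measurements on attenuated copies, our worst-case bounds leave a gap between $\eta^{-1}$ and $\eta^{-2}$ as $\eta\to0$. The squared logarithm in Theorem 2.4 is not claimed to be optimal.
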